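# Sharp Effort Bounds for Safe Incremental Input-to-State Stabilization of Partially Unknown Systems by Static Set-Point Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental input-to-state stability (δ-ISS) within a safe set can be enforced from a learned drift by dominating a Lipschitz bound on the model error. We show that derivative errors impose a cost on every static, time-invariant Lipschitz feedback whose external input selects set-points, and we determine that cost. The system is control affine with a known full-row-rank input matrix, the safe set is bounded and satisfies a smooth radial condition, and effort means peak closed-loop speed. First, let the error be bounded by $\bar e>0$ and its Jacobian by a continuous $L(x)>0$. Serving two set-points then requires effort at least $\ell/\ln4$, where $\ell$ is their $L$-weighted geodesic distance. This bound is exact in the limit $\bar e\to0$. Second, we find the order of the minimax effort for tracking a $d$-dimensional disc of set-points in $\mathbb R^n$ from $N$ noisy, possibly adaptive, samples, at any fixed confidence in $[3/4,1)$. For squared-exponential kernels it is $(\ln N/\ln\ln N)^{\max(n,d+2)/2}\sqrt{\ln\ln N/N}$. For $C^2$ drifts and $d=n$, removing a fixed practical offset squares the sample size needed for a given effort, up to logarithms. With a filter on the input, the derivative cost disappears.

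## 1 Introduction

An incrementally stable system forgets its initial state, so its long-run response is determined by its input. The property has been studied through contraction [4], convergent dynamics [5] and incremental Lyapunov functions [3]. Its input-to-state version, δ-ISS, also bounds the effect of a mismatch between inputs.

When the drift is learned, the model error enters this estimate. The Gaussian process (GP) design in [2] bounds the size of the error and obtains practical stability (δ-ISpS), with a constant offset. Sangeerth, Ghosh and Jagtap [1] obtain an estimate without offset for fully actuated systems on a prescribed safe set. They also bound the derivative of the error, and choose a gain that dominates it. Their condition is sufficient for one controller and one Lyapunov function. It leaves open whether a different controller or estimator could avoid paying for derivatives.

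The lower bounds we know of address other questions. They concern gain-limited stabilization of an equilibrium [6], the samples needed to stabilize linear systems [7], and the risk of violating a learned Lyapunov inequality [8]. Estimation rates for smooth and analytic functions are classical [9, 10], and lower bounds are known for kernel optimization [11]. These do not settle the matter, because a controller need not estimate a derivative. Indeed, saturated high-gain feedback stabilizes one set-point with effort comparable to the size of the error, whatever its Lipschitz constant.

In this paper, we show that the situation changes with two set-points. Rapid switching between them produces averaged systems whose equilibria join the set-points. Each of these equilibria must withstand the derivative error, and bounded feedback cannot have high gain at all of them. Our contributions are the following.

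1) Given bounds on the error and its Jacobian, every static feedback serving two set-points needs effort at least $\ell/\ln4$. A new feedback approaches this value as the size of the error tends to zero (Theorem 5.2). The effort required by the gain condition of [1] can exceed it by an arbitrarily large factor (Section 6.2).

2) For the kernel class of [1], and for $C^\alpha$ balls with integer $\alpha\ge2$, we determine the minimax effort of static tracking feedback up to constants (Theorem 5.4). The lower bound allows adaptive sampling, any estimator, and arbitrary comparison functions in the δ-ISS estimate.

3) We show that either a fixed offset or an input filter removes the derivative term (Proposition 5.5).

Several ingredients are borrowed. Stability under arbitrary switching is known to pass to convex combinations [12]. Perturbing a Jacobian until it becomes singular is the idea behind stability radii [13]. Lemma 4.3 applies Ingster's second-moment method [14] to a posterior, and filtering a reference is standard practice [15].

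**Notations:** We use Euclidean and induced norms. The closed ball of radius $M$ about $0\in\mathbb R^n$ is $B_M$, and $\operatorname{sym}A=(A+A^\top)/2$. The map $\pi_k$ extracts the first $k$ coordinates, and $\pi=\pi_d$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Positive constants $c,C$ may change between occurrences and depend on the fixed problem data, but not on $N$. The symbol $\asymp$ means equality up to such constants.

## 2 Incremental Input-to-State Stability

Let $\mathcal X\subset\mathbb R^n$ and $W\subset\mathbb R^d$ be compact, and let $\mathbf d$ be a metric inducing the usual topology on $\mathcal X$. Consider $\dot x=f_p(x,\upsilon)$, where $f_p$ is continuous and is Lipschitz in $x$ uniformly over $W$. Inputs are measurable maps $\upsilon:[0,\infty)\to W$, and $x_{a\upsilon}$ is the solution starting at $a$.

**Definition 2.1.** The system is *δ-ISS on $\mathcal X$* if $\mathcal X$ is forward invariant for all inputs and there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
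$$\mathbf d(x_{a\upsilon}(t),x_{a'\upsilon'}(t))\le\beta(\mathbf d(a,a'),t)+\gamma(\|\upsilon-\upsilon'\|_\infty)\tag{1}$$
for all $a,a'\in\mathcal X$, all inputs and all $t\ge0$. Adding a positive constant, the *offset*, to the right side defines δ-ISpS.

Our lower bounds use δ-ISS only through the next lemma.

**Lemma 2.2.** *Suppose the system is δ-ISS on $\mathcal X$. For finitely many $w_i\in W$ and a probability vector $\theta$, define the mixture $G_\theta=\sum_i\theta_if_p(\cdot,w_i)$.*

*(i) $G_\theta$ has exactly one zero $X(\theta)$ in $\mathcal X$, and $X$ is continuous.*

*(ii) If $X(\theta)$ is interior to $\mathcal X$ and $G_\theta$ is differentiable there with Jacobian $A$, then $\det(-A)\ge0$.*

*(iii) For each $\varepsilon>0$, some input with values in $\{w_i:\theta_i>0\}$ brings every trajectory within $\varepsilon$ of $X(\theta)$ at arbitrarily large times.*

*Proof.* Let $\upsilon_l$ have period $1/l$ and equal $w_i$ for a fraction $\theta_i$ of each period. The trajectories $x_{a\upsilon_l}$ stay in $\mathcal X$ and are equi-Lipschitz. Every limit as $l\to\infty$ solves $\dot x=G_\theta(x)$. By uniqueness, they converge to its solution $\Phi_t(a)$ uniformly on bounded intervals. Hence $\Phi_t(\mathcal X)\subset\mathcal X$ and
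$$\mathbf d(\Phi_t(a),\Phi_t(a'))\le\beta(\mathbf d(a,a'),t).$$
The nested compact sets $\Phi_t(\mathcal X)$ therefore shrink to one invariant point, which is the only zero. The map $X$ has closed graph and values in a compact set, so it is continuous.

The same estimate gives Lyapunov stability. If $\det(-A)<0$, then $A$ has a positive eigenvalue. An equilibrium of $\dot v=Av+o(\|v\|)$ with such an eigenvalue is unstable [16, Ch. 13], which proves (ii).

For (iii), choose an integer $T$ with $\beta(\operatorname{diam}\mathcal X,T)<\varepsilon/2$. Then choose $l$ so that the solution from $X(\theta)$ under $\upsilon_l$ is within $\varepsilon/2$ of $X(\theta)$ at time $T$. By periodicity and (1), every solution is within $\varepsilon$ of $X(\theta)$ at times $T,2T,\dots$. ∎

## 3 Problem Formulation

### 3.1 System and Data

The plant is $\dot x=f(x)+g(x)u$ with $x\in\mathbb R^n$. The matrix $g$ is known, $C^2$, and of full row rank near the closure of the safe set $S$. A sample at $x\in\bar S$ is $f(x)$ plus independent $\mathcal N(0,\rho^2\mathbb I)$ noise, with $\rho>0$. For a fixed $B>0$, we consider two drift classes $\mathcal F$.

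- **(SE)** Each $f_i$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a known kernel $s_i^2\exp(-\frac12(x-x')^\top\Lambda_i(x-x'))$, with $s_i>0$ and $\Lambda_i\succ0$. These include the kernels of [1].
- **($C^\alpha$)** For an integer $\alpha\ge2$, all partial derivatives of $f$ of orders $0,\dots,\alpha$ are continuous and bounded by $B$ on $\mathbb R^n$.

Both classes are bounded in $C^2$.

### 3.2 Safe Set

**Assumption 3.1.** The function $h$ is smooth, $S=\{h>0\}$ is bounded and contains $0$, and $h(x)-\nabla h(x)^\top x>0$ on $S$.

This is the radial condition of [1], centred at the origin. By [1, Lemma 5.1], $\chi(x)=x/h(x)$ is a diffeomorphism from $S$ onto $\mathbb R^n$. Put $\psi=\chi^{-1}$, fix $M>0$, and let
$$\mathcal X=S_M:=\psi(B_M),\qquad \mathbf d(x,x')=\|\chi(x)-\chi(x')\|,\qquad h_0=\min_{S_M}h.$$

### 3.3 Problem Statement

A *feedback* is a continuous law $u=p(x,\upsilon)$ that is Lipschitz in $x$ uniformly over $W$. Only its values on $S_M$ matter. It *stabilizes* $f$ if $f_p=f+gp$ is δ-ISS on $S_M$. Its *effort* is
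$$U(f,p)=\max_{x\in S_M,\ w\in W}\|f(x)+g(x)p(x,w)\|.$$
This is the actuation that remains after cancelling the drift. For the law of [1], it plays the role of the gain $\lambda$.

A feedback can satisfy (1) by ignoring its input. Both problems below exclude this by requiring the input to move the state, as it does in the case studies of [1].

**Problem 3.2 (given error bounds).** Fix a $C^2$ model $\mu$, a number $\bar e>0$, a continuous $L:S_M\to(0,\infty)$, and distinct interior points $x^0,x^1$ of $S_M$. Let $W=[0,1]$. Find the infimum $U^*(\bar e)$ of $U(\mu,p)$ over feedbacks such that

(i) $\mu(x^i)+g(x^i)p(x^i,i)=0$ for $i=0,1$;

(ii) $p$ stabilizes $\mu+e$ for every $C^2$ error with $\|e\|\le\bar e$ and $\|De(x)\|\le L(x)$ on $S_M$.

With $L$ constant, these two bounds are all that the main theorem of [1] uses about the error. The second problem allows any use of the data.

Fix $1\le d\le n$, $0<R<M$, $\Gamma\ge1$ and $0<\varrho\le R/8$, and let $W=\{w\in\mathbb R^d:\|w\|\le R\}$. A closed loop *tracks* if
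$$\limsup_{t\to\infty}\|\chi(x_{a\upsilon}(t))-(w,0)\|\le\Gamma\|\upsilon-w\|_\infty+\varrho\tag{2}$$
for all $a\in S_M$, all inputs and all $w\in W$.

A *learner* chooses $N$ sampling locations, possibly adaptively and at random, and returns a feedback. Its guarantee is understood to hold on an event that is jointly measurable in the drift, the data and its internal randomness.

**Problem 3.3 (given a sample budget).** Fix $\epsilon\in(0,1/4]$. Find the infimum $U_N$ of the numbers $U$ for which some learner has the following property. For every $f\in\mathcal F$, with probability at least $1-\epsilon$, its feedback stabilizes $f$, tracks, and has effort at most $U$.

## 4 Bounds on the Model Error

For $1\le k\le n$, define
$$m_k=\begin{cases}\ln N/\ln\ln N&\text{for (SE)},\\ (N/\ln N)^{1/(2\alpha+k)}&\text{for }(C^\alpha),\end{cases}\qquad \sigma_k=\sqrt{\frac{m_k^k\ln m_k}{N}}.\tag{3}$$
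Roughly, $1/m_k$ is the finest scale that the data resolve on a $k$-dimensional section. Throughout, $N$ is sufficiently large.

### 4.1 Attainable Accuracy

The following estimate is of a standard kind [9, 10].

**Proposition 4.1.** *A fixed design with at most $N/2$ samples yields a smooth $\mu_k:\mathbb R^k\to\mathbb R^n$ with the following property. For each $f\in\mathcal F$, with probability at least $1-\epsilon/2$, the error $e_k(y)=f(y,0)-\mu_k(y)$ satisfies*
$$\|e_k(y)\|\le C\sigma_k,\qquad\|De_k(y)\|\le Cm_k\sigma_k\qquad\text{whenever }(y,0)\in S_M.$$

*Proof.* See Appendix A. ∎

### 4.2 Undetectable Perturbations

Let $q=h_0R/(8\sqrt n)$ and $Q_k=[-q,q]^k$. Boundary points of $S_M$ have norm at least $h_0M$, so $Q_n\subset S_M$. Divide $Q_k$ into $J=m^k$ congruent cubic cells with centres $y_j$. We use drifts of the form
$$f_\xi(x)=\sum_{j=1}^J\varphi_j(x)\big(v_j+mV_j(\pi_kx-y_j)\big),\tag{4}$$
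where $\xi$ consists of the blocks $(v_j,V_j)\in\mathbb R^n\times\mathbb R^{n\times k}$. The *prior* makes all entries of $\xi$ independent $\mathcal N(0,J/N)$.

**Lemma 4.2.** *One can choose $m\asymp m_k$ and smooth $\varphi_j\ge0$ such that*

*(a) $\varphi_j(x)\ge c_0$ if $x\in\bar S$ and $\pi_kx$ lies in cell $j$;*

*(b) the functions $\bar\varphi_j(x)=\varphi_j(x)(1+m\|\pi_kx-y_j\|)$ satisfy $\sum_j\bar\varphi_j\le C_0$ on $\bar S$;*

*(c) $f_\xi\in\mathcal F$ with prior probability tending to one.*

*Proof.* See Appendix B. ∎

**Lemma 4.3.** *There is $\bar\eta\asymp\sigma_k$ with the following property. Let $\eta$ be a random parameter supported on one uniformly chosen block, with $\mathbb P(\|\eta\|>\bar\eta)\le0.01$. Let $\mathcal A$ be a measurable set such that*
$$\mathbb P_\eta(\xi+\eta\notin\mathcal A)\ge0.4\quad\text{for almost every }\xi\in\mathcal A.\tag{5}$$
*Then $\mathcal A$ has posterior probability at most $0.73$, whatever the $N$ sampling locations and observed values.*

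*Proof.* The rule for choosing locations contributes no factor depending on $\xi$ to the likelihood. Thus, even with adaptive sampling, the posterior $\Pi$ is Gaussian with precision form
$$\langle\xi,\xi'\rangle_*=\frac NJ\,\xi^\top\xi'+\rho^{-2}\sum_{i=1}^Nf_\xi(x^{(i)})^\top f_{\xi'}(x^{(i)}).$$
For $\xi,\xi'$ supported on blocks $j,j'$, we have $|\langle\xi,\xi'\rangle_*|\le H_{jj'}\|\xi\|\|\xi'\|$, where
$$H_{jj'}=\frac NJ\mathbf 1_{j=j'}+\rho^{-2}\sum_i\bar\varphi_j(x^{(i)})\bar\varphi_{j'}(x^{(i)}).$$
By (b), $\sum_{j,j'}H_{jj'}\le C_1N$ with $C_1=1+C_0^2/\rho^2$. Call block $j$ heavy if $H_{jj}>100C_1N/J$. At most one percent of the blocks are heavy.

Set $\bar\eta^2=J\ln J/(200C_1N)$. Let $\eta^\circ=0$ if the chosen block is heavy or $\|\eta\|>\bar\eta$, and let $\eta^\circ=\eta$ otherwise. Then $\mathbb P(\eta^\circ\ne\eta)\le0.02$. If $Z$ is the $*$-inner product of two independent copies of $\eta^\circ$, then
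$$|Z|\le\tfrac12\ln J,\qquad \mathbb E|Z|\le\bar\eta^2C_1N/J^2\le(\ln J)/J.$$
Take $\xi\sim\Pi$ independent of $\eta$. The Gaussian shift formula shows that the law of $\xi+\eta^\circ$ has chi-square divergence from $\Pi$ equal to
$$\mathbb Ee^Z-1\le\sqrt J\,\mathbb E|Z|\le(\ln J)/\sqrt J.$$
This tends to zero uniformly in the data, and so does the total variation distance. By (5),
$$0.4\,\Pi(\mathcal A)\le\mathbb P(\xi+\eta\notin\mathcal A)\le1-\Pi(\mathcal A)+0.02+o(1).$$
The claim follows because $1.02/1.4<0.73$. ∎

## 5 Main Results

### 5.1 Feedback Law

Both upper bounds use a feedback that contracts in a thin neighbourhood of the set-points. Elsewhere it only pushes the state towards that neighbourhood.

Let $\Psi:B_{M_1}\to S_M$ be a smooth diffeomorphism, with coordinates $z=(y,\zeta)\in\mathbb R^d\times\mathbb R^{n-d}$. For $0<R_1<M_1$, put
$$\mathcal D=\{(y,0):\|y\|\le R_1\},\qquad r(z)=\operatorname{dist}(z,\mathcal D),\qquad \mathcal D_\delta=\{r\le\delta\}.$$
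Let $b>0$ and $0<\delta_0<M_1-R_1$. Let $Y(y,w)\in\mathbb R^d$ be smooth, with
$$y^\top Y(y,w)\le-b\|y\|\qquad\text{for }R_1\le\|y\|\le R_1+\delta_0,\ w\in W.\tag{6}$$
With $\omega=\min\{1,\max\{0,r/\delta-1\}\}$ and $x=\Psi(z)$, define
$$F(z,w)=(1-\omega)\begin{bmatrix}Y(y,w)\\-b\zeta/\delta\end{bmatrix}-\omega b\nabla r,\qquad p(x,w)=g(x)^\dagger\big[D\Psi(z)F(z,w)-\mu(x)\big].\tag{7}$$
For $f=\mu+e$, the closed loop is $\dot z=F(z,\upsilon)+\tilde e(z)$, where $\tilde e=(D\Psi)^{-1}(e\circ\Psi)$. Note that $F$ differs from $(1-\omega)(Y,0)$ by at most $2b$.

**Lemma 5.1.** *Let $\kappa,K>0$ and $0<\delta\le\min\{\delta_0/2,\ b/(K+\kappa+2K^2/\kappa)\}$. Then (7) stabilizes every $\mu+e$ with $e\in C^1$ such that*
$$\|\tilde e\|\le\frac{b(M_1-R_1)}{4M_1}\quad\text{on }B_{M_1},\tag{8}$$
$$\|D\tilde e\|\le K,\qquad\operatorname{sym}\partial_y(Y+\pi\tilde e)\preceq-\kappa\mathbb I\quad\text{on }\mathcal D_{\delta_0}\times W.\tag{9}$$
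*All trajectories enter $\mathcal D_\delta$ by time $4M_1/b$ and remain there.*

*Proof.* Since $r$ is convex and $r(0)=0$, we have $z^\top\nabla r\ge r$. On $\|z\|=M_1$ we also have $r\ge M_1-R_1$ and $\omega=1$. Thus (8) gives $z^\top\dot z<0$ there, which proves invariance.

Write the unit vector $\nabla r$ as $(\nu_1,\nu_2)$. Then $\zeta=r\nu_2$. The component $\nu_1$ is zero if $\|y\|\le R_1$, and is a positive multiple of $y$ otherwise. For $\delta/2\le r\le2\delta$, condition (6) gives
$$\nu_1^\top Y-b\nu_2^\top\zeta/\delta\le-b\|\nu_1\|-\tfrac b2\|\nu_2\|^2\le-\tfrac b2.$$
Hence $\dot r\le-b/4$ wherever $r\ge\delta/2$. This proves the last assertion.

On the convex set $\mathcal D_\delta$, the quadratic form of the closed-loop Jacobian at a vector $(v_1,v_2)$ is at most
$$-\kappa\|v_1\|^2+2K\|v_1\|\|v_2\|+(K-b/\delta)\|v_2\|^2\le-\tfrac\kappa2(\|v_1\|^2+\|v_2\|^2).$$
The vector field is Lipschitz in $(z,w)$. Applying Grönwall's inequality until time $4M_1/b$, and this contraction estimate afterwards, gives
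$$\|z(t)-z'(t)\|\le K'e^{-\kappa t/2}\|z(0)-z'(0)\|+K'\|\upsilon-\upsilon'\|_\infty$$
for some finite $K'$. Since $\chi\circ\Psi$ is bi-Lipschitz, (1) follows. ∎

### 5.2 Effort for Given Error Bounds

Let $\ell$ be the infimum of $\int L\,ds$ over rectifiable paths in $S_M$ from $x^0$ to $x^1$.

**Theorem 5.2.** *Under Assumption 3.1, the value of Problem 3.2 satisfies*
$$U^*(\bar e)\ge\frac{\ell}{\ln4}\quad\text{for every }\bar e>0,\qquad\qquad\lim_{\bar e\downarrow0}U^*(\bar e)=\frac{\ell}{\ln4}.$$

*Proof.* We begin with the lower bound. Let $p$ be feasible, and put
$$U=U(\mu,p),\qquad G_i=\mu+gp(\cdot,i),\qquad \Delta=G_1-G_0,\qquad G_\theta=G_0+\theta\Delta.$$
By Lemma 2.2, the zeros $X(\theta)$ form a continuous path from $x^0$ to $x^1$. At $X(\theta)$ we have $G_0=-\theta\Delta$ and $G_1=(1-\theta)\Delta$. Therefore
$$\|\Delta(X(\theta))\|\le\frac{U}{\max(\theta,1-\theta)}.\tag{10}$$

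Fix $\theta$, put $x=X(\theta)$, and let $0<L'<L(x)$. We claim that
$$\|G_\theta(x')\|\ge L'\|x'-x\|\quad\text{for all }x'\in S_M\text{ near }x.\tag{11}$$
Choose $0<t_0\le\bar e/L'$ so that $L\ge L'$ within distance $t_0$ of $x$. Choose a smooth function $\phi$ with $0\le\phi(t)\le t$ and $|\phi'|\le1$, equal to $t$ on some interval $[0,t_1]$ and to zero for $t\ge t_0$. The map $\Omega(v)=\phi(\|v\|)v/\|v\|$ is smooth and has $\|D\Omega\|\le1$.

Suppose (11) fails at a point with $0<\|x'-x\|\le t_1$. Then a rank-one matrix $V$ with $\|V\|\le L'$ satisfies $V(x'-x)=-G_\theta(x')$. The error $e=V\Omega(\cdot-x)$ is admissible, and $G_\theta+e$ vanishes at both $x$ and $x'$. This contradicts Lemma 2.2(i) for the drift $\mu+e$.

Now $G_\theta(X(\theta'))=(\theta-\theta')\Delta(X(\theta'))$. Combining (10) and (11), and letting $L'\uparrow L(x)$, gives
$$L(X(\theta))\limsup_{\theta'\to\theta}\frac{\|X(\theta')-X(\theta)\|}{|\theta'-\theta|}\le\frac U{\max(\theta,1-\theta)}$$
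at every $\theta$. Since $L$ is bounded below, $X$ is Lipschitz. Hence
$$\ell\le\int_0^1L(X)\|X'\|\,d\theta\le U\int_0^1\frac{d\theta}{\max(\theta,1-\theta)}=U\ln4.$$

We next construct a feedback that nearly attains this value. Fix $\varepsilon>0$. Choose a smooth embedded unit-speed arc $x_*:[0,s_1]\to\operatorname{int}S_M$ from $x^0$ to $x^1$ with weighted length below $\ell+\varepsilon$. It is obtained by pushing a nearly minimizing path into the interior, approximating it by a polygon, deleting loops and rounding corners. Prolong it slightly at both ends. Choose a smooth $\tilde L(s)>L(x_*(s))$ with $\int_0^{s_1}\tilde L<\ell+\varepsilon$, and set
$$c_\varepsilon(\theta)=\tfrac12+\sqrt{(\theta-\tfrac12)^2+\varepsilon^2},\qquad U_\varepsilon=\frac{\int_0^{s_1}\tilde L\,ds}{\int_0^1d\theta/c_\varepsilon(\theta)}.$$
Then $c_\varepsilon(\theta)\ge|w-\theta|$ for all $w\in[0,1]$ and $\theta\in\mathbb R$. Also $U_\varepsilon\to\ell/\ln4$ as $\varepsilon\to0$.

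Define increasing functions $\vartheta(s)$ and $y(s)$ by
$$U_\varepsilon\vartheta'=\tilde L\,c_\varepsilon(\vartheta),\qquad\vartheta(0)=0,\qquad y'=c_\varepsilon(\vartheta).$$
The choice of $U_\varepsilon$ gives $\vartheta(s_1)=1$. Translate $y$ so that a closed parameter interval containing $[0,s_1]$ in its interior corresponds to $[-R_1,R_1]$.

With a smooth orthonormal normal frame $n_i$, the map
$$(y,\zeta)\mapsto x_*(s(y))+\sum_i\zeta_in_i(s(y))$$
embeds a thin ellipsoid around $\mathcal D$ into $\operatorname{int}S_M$. The disc theorem states that two equally oriented embeddings of a closed $n$-disc in a connected oriented $n$-manifold without boundary differ by a compactly supported diffeomorphism [17, Ch. 8]. Apply it to this map and a rescaled, possibly reflected, copy of $\psi$. It follows that the map extends to a diffeomorphism $\Psi:B_{M_1}\to S_M$, for a ball whose interior contains the ellipsoid.

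Use (7) with $d=1$ and $Y(y,w)=U_\varepsilon(w-\vartheta)$. Then $\partial_yY=-\tilde L$. On $\mathcal D$,
$$\partial_y\Psi=x_*'/c_\varepsilon(\vartheta),\qquad \pi(D\Psi)^{-1}=c_\varepsilon(\vartheta)x_*'^\top,\qquad \|\partial_y\Psi\,Y\|\le U_\varepsilon.$$
Every admissible error satisfies
$$|\partial_y\pi\tilde e|\le L(\Psi)\,\|\pi(D\Psi)^{-1}\|\,\|\partial_y\Psi\|+C\bar e.$$
The first term is continuous and equals $L(x_*)<\tilde L$ on $\mathcal D$. Thus we can fix $\delta_0,\kappa,K$ so that (9) holds for all small $\bar e$, and so that $\|\partial_y\Psi\,Y\|\le U_\varepsilon+\varepsilon$ on $\mathcal D_{\delta_0}$.

Since $\vartheta<0$ at $y=-R_1$ and $\vartheta>1$ at $y=R_1$, condition (6) holds for small $b$. Take $b$ also so small that $2b\max\|D\Psi\|\le\varepsilon$. Then (8) holds for small $\bar e$, and Lemma 5.1 gives requirement (ii) of Problem 3.2. Requirement (i) holds because $\vartheta=i$ at $x^i$. The effort is at most $U_\varepsilon+2\varepsilon$, and letting $\varepsilon\to0$ completes the proof. ∎

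For a known drift, the infimum of the effort is zero, since a linear law in the coordinates $\chi$ works with any positive gain. An arbitrarily small error whose derivative is only known to be bounded by $L$ therefore has a fixed positive cost.

### 5.3 Effort for a Given Sample Budget

The error used in the lower bound above was chosen after the controller. In Problem 3.3 the drift is chosen first, so we need a constant fraction of all locations to be vulnerable. Take $k=d$ in (4).

**Lemma 5.3.** *There is a constant $C_*$ with the following property. Fix a feedback $p$ and $U>0$. Consider the parameters $\xi$ for which $p$ stabilizes $f_\xi$, tracks, and has effort at most $U$. For almost every such $\xi$, and for all $y\in Q_d$ outside a set of relative volume at most $1/10$, some mixture has a zero $x\in\operatorname{int}S_M$ with $\pi x=y$, is differentiable there, and has a Jacobian $A$ satisfying*
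$$\ker A\cap\ker\pi=\{0\},\qquad\|A\nu\|\le C_*U\ \text{ for some }\nu\text{ with }\|\pi\nu\|=1.\tag{12}$$

*Proof.* Let $W'=\{\|w\|\le R/2\}$. Fix points $w_i\in W$ and a finite smooth partition of unity $\theta_i$ on $W'$, with $\theta_i(w)=0$ unless $\|w-w_i\|\le R/(8\Gamma)$. Put
$$G(x,w)=\sum_i\theta_i(w)\big(f_\xi(x)+g(x)p(x,w_i)\big).$$

We first establish a regularity property valid for almost every $\xi$. Let $\varphi=\sum_j\varphi_j$. On the open set where $x\in\operatorname{int}S_M$, $\pi x\in\operatorname{int}Q_d$ and $w\in\operatorname{int}W'$, we have $\varphi\ge c_0$. There,
$$(x,w)\mapsto(-G(x,w)/\varphi(x),\ \pi x)$$
is a locally Lipschitz map between spaces of dimension $n+d$. By Rademacher's theorem and the area formula [18], for almost every $(v,y)$ it has an invertible derivative at every preimage of $(v,y)$.

Adding $v$ to all the $v_j$ in (4) adds $\varphi v$ to $G$. Hence, by Fubini's theorem, for almost every $(\xi,y)$ the map $(x,w)\mapsto(G,\pi x)$ has an invertible derivative at every solution of $G=0$, $\pi x=y$ in that open set. (The exceptional set is a projection of a Borel set, so it is measurable.) At such a solution, $A=\partial_xG$ satisfies the first condition in (12).

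Now suppose $\xi$ meets the hypotheses. Then $\|\partial_wG\|\le C_2U$, where $C_2$ depends only on the partition. Let $X(w)$ be the zero of $G(\cdot,w)$. Lemma 2.2(iii) and (2) give
$$\|\chi(X(w))-(w,0)\|\le R/4.$$
In particular, $X(w)$ is interior to $S_M$. Since $X=h(X)\chi(X)$, for $y\in Q_d$ and $\|w\|=R/2$ we obtain
$$w^\top(\pi X(w)-y)\ge\|w\|\,(h_0R/4-h_0R/8)>0.$$
By Brouwer's theorem, each $y\in Q_d$ equals $\pi X(w)$ for some $w\in\operatorname{int}W'$.

Suppose such a solution has the regularity property but fails the second condition in (12). Then $A$ is invertible and $\|\pi A^{-1}\|\le1/(C_*U)$. Because $X$ is continuous and $G(X(w),w)=0$, it is differentiable at this $w$, with $DX=-A^{-1}\partial_wG$. Thus $\|D(\pi X)(w)\|\le C_2/C_*$.

The set of points with this derivative bound splits into countably many disjoint Borel pieces on each of which $\pi X$ is $(2C_2/C_*)$-Lipschitz. Its image therefore has volume at most $(2C_2/C_*)^d\operatorname{vol}W'$. For large $C_*$, this is at most $\operatorname{vol}(Q_d)/10$. ∎

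**Theorem 5.4.** *Under Assumption 3.1, for either drift class and all sufficiently large $N$, the value of Problem 3.3 satisfies*
$$U_N\asymp\sigma_n+m_d\sigma_d.$$
*The upper bound is attained with fixed sampling locations.*

*Proof.* For the upper bound, put $r_N=\sigma_n+m_d\sigma_d$, which tends to zero. Compute $\mu_n$ and $\mu_d$ by Proposition 4.1, and work on the event that both estimates hold. In (7), take
$$\Psi=\psi,\quad M_1=M,\quad R_1=\tfrac{R+M}2,\quad\delta_0=\sigma_n,\quad Y=-\lambda(y-w),\quad b=\lambda(R_1-R).$$
Then (6) holds. Let $\mu$ equal $\mu_d\circ\pi$ on $\psi(\mathcal D_{\delta_0})$ and $\mu_n$ outside $\psi(\mathcal D_{2\delta_0})$, with a smooth convex combination in between.

The map $\psi$ preserves $\mathbb R^d\times\{0\}$. Hence each $x\in\psi(\mathcal D_{2\delta_0})$ is within $C\delta_0$ of $(\pi x,0)\in S_M$, and the last $n-d$ rows of $\partial_y\psi$ are $O(\delta_0)$ on $\mathcal D_{\delta_0}$. Using the $C^2$ bound on $f$, we get
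$$\|\tilde e\|\le C_3r_N\ \text{ on }B_M,\qquad \|\partial_y\tilde e\|\le C_3r_N,\quad\|D\tilde e\|\le C_3\ \text{ on }\mathcal D_{\delta_0}.$$
Choose $\lambda=C_4r_N$ with $C_4$ large. Lemma 5.1 applies with $\kappa=\lambda/2$ and $K=C_3$, and the effort is $O(r_N)$. Eventually $\|\zeta\|\le\delta$ and $\dot y=-\lambda(y-\upsilon)+\pi\tilde e$. The left side of (2) is therefore at most $\|\upsilon-w\|_\infty+C_3/C_4+\delta$. This gives tracking for large $C_4$ and $N$.

For the lower bound, fix a learner and $U>0$, and draw $f_\xi$ from the prior. Condition on the data and the learner's randomness, which fixes $p$. Let $\mathcal A$ be the set of parameters for which its guarantee holds with effort at most $U$. It suffices to verify (5). Lemmas 4.3 and 4.2(c) then show that some $f\in\mathcal F$ has success probability at most $0.73+o(1)<1-\epsilon$.

First take $k=n$. Let $\eta$ have $v_j=(\bar\eta,0,\dots,0)$ in a uniformly chosen block, and all other entries zero. Then $\|f_\eta(y_j)\|\ge c_0\bar\eta$. If $U<c_0\bar\eta/2$, the feedback cannot have effort at most $U$ for both $f_\xi$ and $f_{\xi+\eta}$. Thus $U_N\ge c\sigma_n$.

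Now take $k=d$. Choose $y$ uniformly in $Q_d$, and let $j$ be its cell. Independently, let $V\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,\tau^2)$ entries. Let $\eta$ equal $(mV(y_j-y),V)$ in block $j$, so that
$$f_\eta(x)=m\varphi_j(x)V(\pi x-y).$$
Since $m\|y_j-y\|\le q\sqrt d$, we can choose $\tau=c\bar\eta$ with $\mathbb P(\|\eta\|>\bar\eta)\le0.01$. Suppose that
$$U\le\frac{c_0m\tau}{10C_*}.\tag{13}$$

For almost every $\xi\in\mathcal A$, with probability at least $0.9$ over $y$, Lemma 5.3 supplies $x$, $A$ and $\nu$. After adding $f_\eta$, the point $x$ is still a zero of the same mixture. Its Jacobian becomes $A+tV\pi$, where $t=m\varphi_j(x)\ge c_0m$. By Lemma 2.2(ii), $\xi+\eta\notin\mathcal A$ whenever
$$P(V):=\det(-A-tV\pi)<0.$$

The polynomial $P$ is not identically zero. Indeed, $\pi$ is injective on $\ker A$. We can therefore choose $V$ with values in a complement of the range of $A$, mapping $\pi\ker A$ isomorphically onto that complement. Then $A+tV\pi$ is invertible.

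Write $V=V_0+v(\pi\nu)^\top$, where $v=V\pi\nu\sim\mathcal N(0,\tau^2\mathbb I)$ is independent of $V_0$. A determinant is affine along such rank-one updates. So, for almost every $V_0$, $P$ is a nonzero affine function of $v$. It vanishes at $v=-A\nu/t$, because $\nu$ is then in the kernel. By (12) and (13), this point has norm at most $\tau/10$.

Consequently, $\{v:P<0\}$ is a half-space whose boundary is within $\tau/10$ of the origin. Its Gaussian probability exceeds $0.46$. Since $0.9\times0.46>0.4$, condition (5) holds. Hence $U_N\ge cm\tau\asymp m_d\sigma_d$. ∎

In the last construction, $\max_{\bar S}\|f_\xi\|=O(\sigma_d)$ with probability tending to one, by Lemma 4.2(b). This is negligible compared with $m_d\sigma_d$. The derivative lower bound therefore also holds for the actuation $\|gp\|$ itself, on these small drifts.

### 5.4 Offsets and Input Filters

**Proposition 5.5.** *The value of Problem 3.3 becomes $\asymp\sigma_n$ under either of the following relaxations:*

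*(i) δ-ISS is replaced by δ-ISpS with a fixed positive offset;*

*(ii) the controller has a state $\hat w\in W$, and δ-ISS is required for $(x,\hat w)$ on $S_M\times W$.*

*Proof.* The lower bound $c\sigma_n$ used only the effort constraint, so it still applies. For the upper bounds, take $\mu=\mu_n$ and $z=\chi(x)$. With the required probability, $\|\tilde e\|\le C\sigma_n$ and $\|D\tilde e\|\le1$ on $B_M$.

For (i), assign $\dot z=-\lambda(z-(\upsilon,0))+\tilde e$. The ball is invariant if $\lambda(M-R)>\|\tilde e\|_\infty$. The offset is at most $2\|\tilde e\|_\infty/\lambda$, and (2) holds if $\|\tilde e\|_\infty/\lambda\le\varrho$. It suffices to take $\lambda$ a large multiple of $\sigma_n$.

For (ii), put $v=z-(\hat w,0)$ and assign
$$\dot{\hat w}=-\sigma_n(\hat w-\upsilon),\qquad\dot z=-\frac{bv}{\max(\|v\|,b/2)}+\tilde e,$$
with $b$ a large multiple of $\sigma_n$. On $\|z\|=M$ we have $z^\top v/\|v\|\ge M(M-R)/(M+R)$, which gives invariance. While $\|v\|\ge b/2$, its derivative is at most $-b+C\sigma_n\le-b/2$. After a uniformly bounded time, therefore, $\|v\|\le b/2$ and $\dot z=-2(z-(\hat w,0))+\tilde e(z)$. This is a cascade of two contracting systems, so δ-ISS follows as in Lemma 5.1. Tracking holds once $b/2\le\varrho$, and the effort is $O(\sigma_n)$. ∎

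## 6 Case Studies

### 6.1 A Scalar System

Let $n=1$, $\mu=0$ and $g=1$, with constant $L$ and set-points $\pm a$. Then $\ell=2aL$. The saturated law $u=-U\operatorname{sat}(k(x\mp a))$ stabilizes each set-point separately if $U>\bar e$ and $kU>L$. For $k>1/a$, however, its equal mixture vanishes on $|x|\le a-1/k$. It is thus not δ-ISS, even for $e=0$.

A linear law needs gain at least $L$, and hence effort at least $\ell$. On $[-a,a]$, the limiting optimal law of Theorem 5.2 is
$$p(x,1)=\frac{aL}{\ln2}\min\{1,\ 2^{1-x/a}-1\},\qquad p(x,0)=-p(-x,1).$$
Each of its mixtures has slope $-L$ at its zero, and its effort is about $0.72\,\ell$.

### 6.2 Comparison on a Ball

Let $h=1-\|x\|^2$, $x^0=0$ and $L\equiv L_e$. Here $D\chi(0)=\mathbb I$ and $\max_{S_M}\|D\chi\|\ge2M^2$, so the gain condition of [1] forces $\lambda>2M^2L_e$. To place the nominal equilibrium at $x^1$, that law needs the input
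$$(\lambda\mathbb I+\lambda_dD\chi\,D\chi^\top)\chi\big|_{x^1},$$
whose norm is at least $\lambda\|x^1\|$. This input is also the nominal velocity at $x=0$. The effort therefore exceeds $2M^2L_e\|x^1\|$.

By Theorem 5.2, the optimum tends to $L_e\|x^1\|/\ln4$ as $\bar e\to0$, for every $M$ with $x^1\in\operatorname{int}S_M$. The ratio is unbounded in $M$. In exchange, the estimate of [1] has no overshoot, whereas the constant $K'$ in Lemma 5.1 may be large.

### 6.3 Sample Size

Table 1 makes Theorem 5.4 and Proposition 5.5 explicit.

**Table 1.** Order of the minimax effort.

| Class | Static δ-ISS | Fixed offset or input filter |
|---|---|---|
| (SE) | $\left(\frac{\ln N}{\ln\ln N}\right)^{\max(n,d+2)/2}\sqrt{\frac{\ln\ln N}N}$ | $\left(\frac{\ln N}{\ln\ln N}\right)^{n/2}\sqrt{\frac{\ln\ln N}N}$ |
| ($C^\alpha$) | $\left(\frac{\ln N}N\right)^{\min\left\{\frac\alpha{2\alpha+n},\frac{\alpha-1}{2\alpha+d}\right\}}$ | $\left(\frac{\ln N}N\right)^{\frac\alpha{2\alpha+n}}$ |

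For (SE), removing the offset leaves the order unchanged exactly when $d\le n-2$. For ($C^\alpha$), the corresponding condition is $\alpha(n-d-2)\ge n$. If $\alpha=2$ and $d=n$, reaching a small effort $U$ takes about $U^{-(n+4)/2}$ samples with an offset and $U^{-(n+4)}$ without one, up to logarithms.

## 7 Conclusion

For static feedback that serves several set-points, uncertainty in the derivative of the drift has an unavoidable cost. We found its exact value for two set-points in the small-error limit, and the order of the minimax effort for discs of set-points under two drift classes. A fixed offset or an input filter removes this cost. We have not determined $U^*(\bar e)$ at a fixed positive $\bar e$, or the least effort under a prescribed overshoot.

## Appendix

### A. Proof of Proposition 4.1

Consider (SE). Cover $\{y:(y,0)\in S_M\}$ by finitely many open cubes whose closed concentric doubles lie in the corresponding section of $S$. A fixed partition of unity reduces the claim to one cube. After rescaling, we may sample on $[-1,1]^k$ and need the bounds on $[-\frac12,\frac12]^k$.

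Let $I_m$ be tensor interpolation at the zeros of the Chebyshev polynomial $T_m$. Discrete orthogonality shows that the univariate Lagrange basis satisfies
$$\sum_il_i(t)^2=\frac1m\Big(1+2\sum_{j=1}^{m-1}T_j(t)^2\Big)\le2.$$
In particular, univariate interpolation has supremum-norm operator norm at most $\sqrt{2m}$.

The reproducing property gives $|\partial_j^mf_i|\le C^m\sqrt{m!}$. The interpolation remainder formula, applied one coordinate at a time, then gives $\|f-I_mf\|_\infty\le C^m/\sqrt{m!}$. Applying Markov's inequality [19] to the series $\sum_{l\ge m}(I_{l+1}f-I_lf)$ gives the same form of bound for first derivatives. With $m=\lceil3m_k\rceil$, both bounds are at most $1/N$.

Average at least $cN/m^k$ samples at each node and interpolate the averages. Each component of the noise polynomial is pointwise Gaussian with variance at most $Cm^k/N$. By Markov's inequality, its supremum is at most twice its maximum on a grid of $Cm^{2k}$ points. A union bound makes this at most $C\sigma_k$ with the required probability. Bernstein's inequality [19] bounds its derivative on the smaller cube by $Cm\sigma_k$.

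For ($C^\alpha$), cover the section by $O(m_k^k)$ cubes of side $1/m_k$. On each concentric double, interpolate averaged samples at an equispaced tensor grid of $\alpha^k$ nodes. A union bound makes all node errors at most $C\sigma_k$. Taylor's theorem bounds the bias by $Cm_k^{-\alpha}\asymp\sigma_k$, and its derivative by $Cm_k^{1-\alpha}$. Combining the interpolants with a partition of unity of bounded overlap and gradients $O(m_k)$ gives both estimates. ∎

### B. Proof of Lemma 4.2

For ($C^\alpha$), let $\varphi_j(x)=\phi(m(\pi_kx-y_j))$, where $\phi\ge0$ is a smooth, compactly supported function equal to one on $Q_k$. Properties (a) and (b) follow from bounded overlap. With probability tending to one, all entries of $\xi$ are at most $2\sqrt{J\ln N/N}$ in absolute value. The derivatives of $f_\xi$ up to order $\alpha$ are then at most $Cm^{\alpha+k/2}\sqrt{\ln N/N}$. This is at most $B$ if $m=\lfloor cm_k\rfloor$ with $c$ small.

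For (SE), take $m$ odd with $m\sim m_k/(10n)$. Then $\mathsf K(t)=T_m(t)/(mt)$ is a polynomial. Since $|T_m(\sin\theta)|=|\sin m\theta|$,
$$|\mathsf K(t)|\le\min\{1,1/(m|t|)\}\ \text{ for }|t|\le1,\qquad|\mathsf K(t)|\ge\tfrac12\ \text{ for }|t|\le1/m.$$
Choose $l$ with $l^{-2}\mathbb I\preceq\Lambda_i$ for all $i$, and put
$$\varphi_j(x)=e^{-\|x\|^2/(2l^2)}\prod_{i=1}^k\mathsf K\Big(\frac{x_i-(y_j)_i}{\operatorname{diam}S}\Big)^4.$$
The lower bound on $|\mathsf K|$ gives (a). For (b), use
$$1+m\|\pi_kx-y_j\|\le\prod_{i=1}^k\big(1+m|x_i-(y_j)_i|\big).$$
The resulting sum factors into $k$ sums, each at most $C\sum_{j\in\mathbb Z}(1+|j|)^{-3}$.

In the RKHS of $e^{-\|x-x'\|^2/(2l^2)}$, the function $x^\nu e^{-\|x\|^2/(2l^2)}$ has norm $l^{|\nu|}\sqrt{\nu!}$ for each multi-index $\nu$ [20]. This space embeds boundedly in each space of (SE), because its spectral density is at most a constant multiple of theirs.

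The absolute coefficients of $T_m$ sum to at most $3^m$. Each scalar basis function in (4) is therefore the Gaussian factor times a polynomial of degree at most $4nm$ with absolute coefficient sum at most $C^m$. Its RKHS norm is at most
$$C^m\sqrt{(4nm)!}=N^{1/5+o(1)}.$$
Since $\mathbb E\|\xi\|_1=N^{-1/2+o(1)}$, the RKHS norms of the components of $f_\xi$ tend to zero in probability. This proves (c). ∎
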